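\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\diff}{\mathrm{d}}

\begin{document}
\title{Elementary methods for efficient estimating equations of degree two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kobayashi and Wynn showed that the polynomial likelihood equations of a curved exponential family can be reduced to degree two without losing second-order efficiency. We give a short self-contained proof. The reduced equations are Taylor polynomials at the data point, so no Gr\"obner basis is needed. Their efficiency follows from one orthogonality relation, with no use of connections or of the second-order expansion of the squared error. Two examples show the equations in closed form.
\end{abstract}

\section{Introduction}

Information geometry describes which estimators are asymptotically efficient, and algebraic statistics asks how hard their equations are to solve. Kobayashi and Wynn \cite{KW} brought the two questions together. Their main result, Theorem 4 of \cite{KW}, concerns the normal forms of the likelihood equations modulo the ideal generated by all products of three residuals. These normal forms have degree at most two in the expectation parameter, and they define a second-order efficient estimator.

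The proof in \cite{KW}, the only one we know of, has three layers. A Gr\"obner basis produces the equations. An $m$-connection is shown to vanish in coordinates adapted to the estimator. Finally, optimality is deduced from Amari's expansion of the squared error into connection and curvature terms, which is quoted from \cite[Theorem 5.3]{amari1985}.

We shall show that Taylor's formula, the implicit function theorem and the moments of a sample mean are enough. The reduced equations are given by the one-line formula (\ref{eq:r}). Up to cubic terms, the error of their solution is a multiple of the score, and the difference between two bias-corrected efficient estimators is almost orthogonal to every such multiple. Optimality then follows from Pythagoras' theorem, and the second-order term of the squared error is never computed. The argument works for all smooth models, algebraic or not.

Several ingredients have a history. The idea of lowering the degree by a cubic change in the likelihood equations belongs to \cite{KW}. The second-order efficiency of the maximum likelihood estimator (MLE), and the fact that the excess error of a competitor is a square, are classical: see Rao \cite{rao}, Ghosh and Subramanyam \cite{GS}, Efron \cite{efron} and Amari \cite{amari1985}, and Eguchi \cite{eguchi} for other estimators. Theorem \ref{thm:eff} is a form of that result, and we claim only a short route to it. Proving optimality by orthogonality to unbiased estimators of zero is the method of Lehmann and Scheff\'e \cite{LS}. At first order, evaluating the weights of an estimating equation at the data goes back to Neyman \cite{neyman} and Ferguson \cite{ferguson}.

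Section 2 contains the definitions and one lemma on moments. Section 3 proves the main theorem, Section 4 gives its first-order version, and Section 5 gives examples.

\section{Statistical models and efficiency of estimators}

\subsection{Curved exponential family and estimators}

Let $\diff P(x|\theta)=\exp(x_i\theta^i-\psi(\theta))\,\diff\nu$ be an exponential family, with $\theta$ in an open subset of $\mathbb{R}^d$. Repeated indices are summed. The expectation parameter is $\eta=\nabla\psi(\theta)$. The covariance matrix $G=(g_{ij})=(\partial\eta_i/\partial\theta^j)$ is assumed positive definite, so that either $\theta$ or $\eta$ can serve as a coordinate.

As in \cite{KW}, the model is a $p$-dimensional subfamily, non-singular at the true parameter, and all statements are local around that point. We parametrize the model by $\theta(u)$ or $\eta(u)$, with $u\in\mathbb{R}^p$, and write $\partial_a=\partial/\partial u^a$. Note that $\partial_a\eta=G\,\partial_a\theta$. Let $X$ be the mean of $N$ independent observations. The residual $t$ and the score $s=(s_a)$ are
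$$t=X-\eta(u),\qquad s_a(X,u)=t^\top\partial_a\theta(u).$$
The Fisher matrix $I(u)=(\partial_a\theta^\top\partial_b\eta)$ is positive definite.

An {\it estimator} is a smooth $\mathbb{R}^p$-valued function $S(X)$ with $S(\eta(u))=u$. Equivalently, as in \cite{KW}, it is the projection $(u,v)\mapsto u$ in local coordinates for which the model is $v=0$.

To take expectations, we extend locally defined functions to bounded functions on $\mathbb{R}^d$. The observations have moments of all orders, so $E_u|t|^m=O(N^{-m/2})$ for every $m$. Hence $X$ leaves a fixed neighborhood of $\eta(u)$ with probability smaller than any power of $1/N$, and the choice of extension affects nothing below. We take the extensions smooth and compactly supported, so that Taylor's remainder bounds hold for all $t$.

\subsection{Moments and asymptotic efficiency}

The cumulants of one observation are the derivatives of $\psi$. Therefore $E_u[t_i]=0$ and
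\begin{equation}\label{eq:moments}
\begin{gathered}
E_u[t_it_j]=\frac{g_{ij}}{N},\qquad
E_u[t_it_jt_k]=\frac{1}{N^2}\frac{\partial g_{ij}}{\partial\theta^k},\\
E_u[t_it_jt_lt_k]=\frac{g_{ij}g_{lk}+g_{il}g_{jk}+g_{jl}g_{ik}}{N^2}+O(N^{-3}).
\end{gathered}
\end{equation}
For a smooth function $f(\eta)$, denote its partial derivatives by $f^i,f^{ij},\dots$ and put $Lf=\frac12g_{ij}f^{ij}$. Taylor's formula and (\ref{eq:moments}) give
\begin{equation}\label{eq:bias}
E_u[f(X)]=f(\eta(u))+N^{-1}Lf(\eta(u))+O(N^{-2}).
\end{equation}
Thus the {\it bias-corrected} version of an estimator $S$ is
$$\check S=S-N^{-1}b_S(S),\qquad\mbox{where } b_S(u)=LS(\eta(u)).$$

Write $M(S)=E_u[(S-u)(S-u)^\top]$, and order such matrices by positive semidefiniteness. A prime denotes a Jacobian matrix, evaluated at $\eta(u)$ if no argument is shown. By (\ref{eq:moments}), $N\,M(S)\to S'GS'^\top$. An estimator $T$ is {\it first-order efficient} if it minimizes this limit for every $u$. It is {\it second-order efficient} if, in addition,
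$$M(\check T)\le M(\check S)+o(N^{-2})$$
for every $u$ and every first-order efficient $S$. These are the notions of \cite[Section 2.3]{KW}.

An unbiased estimator of zero is orthogonal to the score. We need the following approximate form of this fact.

\begin{lemma}\label{lem:zero}
Let $f$ and $h$ be smooth, with $f=0$ and $h=Lf$ on the model near $\eta(u)$. Then
$$E_u[\{f(X)-N^{-1}h(X)\}\,s_a]=O(N^{-5/2}).$$
\end{lemma}
\begin{proof}
For any smooth $f$, expand $f(X)$ at $\eta(u)$ with remainder $O(|t|^4)$. By (\ref{eq:moments}) and $g_{ik}=\partial\eta_i/\partial\theta^k$,
\begin{align}
N\,E_u[f(X)t_k]
&=f^ig_{ik}+\frac1{2N}\Bigl(f^{ij}\frac{\partial g_{ij}}{\partial\theta^k}+f^{ijl}g_{ij}g_{lk}\Bigr)+O(N^{-3/2})\nonumber\\
&=\frac{\partial}{\partial\theta^k}\bigl(f+N^{-1}Lf\bigr)+O(N^{-3/2}).\label{eq:diff}
\end{align}
Apply this to the given $f$ and $h$, and contract with $\partial_a\theta^k$:
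$$N\,E_u[\{f(X)-N^{-1}h(X)\}\,s_a]=\partial_a\{f+N^{-1}(Lf-h)\}+O(N^{-3/2}).$$
The derivative is taken along the model, where $f$ and $Lf-h$ vanish. \qed
\end{proof}

Formula (\ref{eq:diff}) says that the expansion (\ref{eq:bias}) may be differentiated. For $d=1$, compare \cite[Corollary 6.3]{volkov}.

\section{Estimating equations and second-order efficiency}

\subsection{Cubic perturbations of the likelihood equations}

Consider $p$ equations $R(X,u)=0$, where $R$ is smooth and, for each $u$,
\begin{equation}\label{eq:R}
R(X,u)=C(u)\,s(X,u)+O(|t|^3)
\end{equation}
with an invertible matrix $C(u)$. The case $R=s$ gives the MLE.

\begin{proposition}\label{prop:root}
The equations $R(X,u)=0$ have a locally unique solution $u=T(X)$, and $T$ is an estimator. For each fixed $u$ there is a smooth matrix function $A(X)$ such that
\begin{equation}\label{eq:T}
T(X)-u=A(X)\,s(X,u)+O(|t|^3).
\end{equation}
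\end{proposition}
\begin{proof}
Differentiating the identity $R(\eta(u),u)=0$ and using (\ref{eq:R}), we find that $\partial R/\partial u=-C(u)I(u)$ at $X=\eta(u)$. This matrix is invertible, so the implicit function theorem gives a unique smooth $T$, with $T(\eta(u))=u$.

Now fix $u$. Since $R(X,T(X))=0$, we have $R(X,u)=K(X)(T(X)-u)$, where
$$K(X)=-\int_0^1\frac{\partial R}{\partial u}\bigl(X,u+\tau(T(X)-u)\bigr)\,\diff\tau.$$
As $K(\eta(u))=C(u)I(u)$ is invertible, we may take $A(X)=K(X)^{-1}C(u)$ near $\eta(u)$. \qed
\end{proof}

\subsection{Efficiency of the estimator}

\begin{theorem}\label{thm:eff}
The estimator $T$ is second-order efficient. More precisely, for every first-order efficient $S$,
\begin{equation}\label{eq:pyth}
M(\check S)=M(\check T)+E_u[(\check S-\check T)(\check S-\check T)^\top]+O(N^{-5/2}).
\end{equation}
\end{theorem}
\begin{proof}
Let $S$ be any estimator and put $\Delta=S-T$. Then $\Delta=0$ on the model, so $\Delta'\partial_a\eta=0$. By (\ref{eq:T}), the columns of $GT'^\top$ are combinations of the vectors $G\,\partial_a\theta=\partial_a\eta$. Hence $\Delta'GT'^\top=0$ and
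$$S'GS'^\top=T'GT'^\top+\Delta'G\Delta'^\top.$$
So $T$ is first-order efficient, and $S$ is first-order efficient exactly when $\Delta'=0$ on the model.

Suppose this holds, and write
$$D=\check S-\check T=\Delta(X)-N^{-1}\beta(X),\qquad \beta=b_S\circ S-b_T\circ T.$$
On the model we have $\Delta=0$, $\Delta'=0$ and $\beta=L\Delta$. By the product rule, $L(\alpha\Delta)=\alpha\beta$ on the model for every smooth scalar function $\alpha$. Thus Lemma \ref{lem:zero} applies to each component of $\alpha(X)D$. Fixing $u$ and letting $\alpha$ run through the entries of $A$, we get
$$E_u[D\,(As)^\top]=O(N^{-5/2}).$$
By (\ref{eq:T}),
$$\check T-u=As-N^{-1}b_T(u)+O(|t|^3+N^{-1}|t|).$$
Moreover $E_u[D]=O(N^{-2})$ by (\ref{eq:bias}), and $D=O(|t|^2+N^{-1})$. Each of the three terms of $\check T-u$ therefore contributes $O(N^{-5/2})$ to $E_u[D(\check T-u)^\top]$. Squaring $\check S-u=(\check T-u)+D$ gives (\ref{eq:pyth}). \qed
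\end{proof}

\begin{remark}
The geometric conditions by which efficiency is tested in \cite{KW} are also immediate. Take coordinates $(u,v)$ in which $T$ is the projection. At $X=\eta(u,v)$ we have $R=0$, so (\ref{eq:R}) gives
$$\{\eta(u,v)-\eta(u,0)\}^\top\partial_a\theta(u)=O(|v|^3).$$
The first and second $v$-derivatives of the left side at $v=0$ are, by definition, $g_{a\kappa}$ and $\Gamma^{(m)}_{\kappa\lambda,a}$. Both vanish, and these are conditions (4) and (1) of \cite{KW}. This is in essence Theorem 3 of \cite{KW}; our proof does not use it.
\end{remark}

\subsection{Reduction to degree two}

Let $\tilde e_1(\eta),\dots,\tilde e_p(\eta)$ be smooth $\mathbb{R}^d$-valued functions which, at each point of the model, form a basis of the span of the vectors $G^{-1}\partial_a\eta=\partial_a\theta$. In the algebraic setting of \cite[Section 3.7]{KW} they are polynomials. The likelihood equations, for $\eta$ on the model, are
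$$\ell_j(X,\eta):=(X-\eta)^\top\tilde e_j(\eta)=0,\qquad j=1,\dots,p.$$
Replace $\ell_j$ by its second-order Taylor polynomial in $\eta$ at the data point $\eta=X$:
\begin{equation}\label{eq:r}
\boxed{\;r_j(X,\eta):=(X-\eta)^\top\bigl\{\tilde e_j(X)+\tilde e_j'(X)(\eta-X)\bigr\}.\;}
\end{equation}

To compare with \cite{KW}, let $\mathcal I_m\subset\mathbb{R}[X,\eta]$ be the ideal generated by all products of $m$ factors $X_i-\eta_i$. Given a monomial order, the normal form of a polynomial is the member of its residue class with no term divisible by the leading monomial of an element of the ideal. The next theorem contains Theorem 4 of \cite{KW}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Each $r_j$ has degree at most $2$ in $\eta$.
\item The equations $r_1=\dots=r_p=0$, for $\eta$ on the model, have a locally unique solution, which is a second-order efficient estimator.
\item If $\tilde e_j$ is polynomial, then $r_j$ is the normal form of $\ell_j$ modulo $\mathcal I_3$ for every monomial order with $\eta_i\succ X_i$ for all $i$. This includes the pure lexicographic order $\eta_1\succ\dots\succ\eta_d\succ X_1\succ\dots\succ X_d$ of \cite{KW}.
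\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is visible in (\ref{eq:r}).

By the choice of the $\tilde e_j$, we have $\ell(X,\eta(u))=C(u)s(X,u)$ with $C(u)$ invertible. Also $r_j-\ell_j=O(|X-\eta|^3)$. So $R(X,u)=r(X,\eta(u))$ satisfies (\ref{eq:R}), and part 2 follows from Proposition \ref{prop:root} and Theorem \ref{thm:eff}.

For part 3, every cubic monomial in $\eta$ is the leading monomial of a generator of $\mathcal I_3$. Hence, as observed in \cite{KW}, the normal form has degree at most $2$ in $\eta$. It differs from $\ell_j$ by an element of $\mathcal I_3$, which is $O(|X-\eta|^3)$. These two properties characterize the Taylor polynomial $r_j$. \qed
\end{proof}

\section{First-order efficiency}

Stopping the Taylor expansion one term earlier gives Theorem 6 of \cite{KW}.

\begin{theorem}
The equations $(X-\eta)^\top\tilde e_j(X)=0$, $j=1,\dots,p$, have degree at most $1$ in $\eta$ and define a first-order efficient estimator. Under the assumptions of part 3 of Theorem \ref{thm:main}, their left sides are the normal forms of the $\ell_j$ modulo $\mathcal I_2$.
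\end{theorem}
\begin{proof}
Now (\ref{eq:R}) holds with remainder $O(|t|^2)$, and the proof of Proposition \ref{prop:root} gives (\ref{eq:T}) with the same remainder. The first paragraph of the proof of Theorem \ref{thm:eff} needs no more. The normal form has degree at most $1$ in $\eta$ and differs from $\ell_j$ by $O(|X-\eta|^2)$, so it is the first-order Taylor polynomial. \qed
\end{proof}

\section{Examples}

\subsection{Example: log marginal model}

We first recover a polynomial obtained by Gr\"obner basis reduction in \cite[Section 5.2]{KW}.

\begin{itemize}
\item[\textbullet] Statistical model: six independent Poisson counts, with means satisfying
$$\eta_1+\eta_2+\eta_3=\eta_4+\eta_5+\eta_6=\tfrac12,\qquad \eta_1\eta_3\eta_5^2=\eta_2^2\eta_4\eta_6.$$
\item[\textbullet] The first likelihood equation listed there has
$$\tilde e_1=[\eta_2P,\,-\eta_1P,\,0,\,-\eta_6Q,\,0,\,\eta_4Q]^\top,$$
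where $P=\eta_2\eta_4\eta_6(\eta_4-\eta_6)$ and $Q=\eta_1(2\eta_2\eta_4\eta_6+\eta_3\eta_5^2)$.
\item[\textbullet] Reduced equation: $\tilde e_1$ is homogeneous of degree $5$ and $X^\top\tilde e_1(X)=0$ identically. Hence $\tilde e_1'(X)X=5\tilde e_1(X)$ and $X^\top\tilde e_1'(X)=-\tilde e_1(X)^\top$, and (\ref{eq:r}) becomes
$$r_1=3\,\eta^\top\tilde e_1(X)-\eta^\top\tilde e_1'(X)\,\eta.$$
Written out, this is the first second-order equation of that example, a polynomial with $32$ terms.
\end{itemize}

\subsection{Example: Gaussian linear covariance model}

For Gaussian models with restricted covariance, the introduction of \cite{KW} names the cost of the Gr\"obner basis as the obstacle. Formula (\ref{eq:r}) applies in every dimension.

\begin{itemize}
\item[\textbullet] Statistical model: centered Gaussian vectors with positive definite covariance $\Sigma=u^aB_a$, where $B_1,\dots,B_p$ are linearly independent symmetric matrices. Here $\eta=\Sigma$, and $X$ is the sample second moment matrix.
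\item[\textbullet] Likelihood equations: $\mathrm{tr}[B_j\Sigma^{-1}t\,\Sigma^{-1}]=0$, where $t=X-\Sigma$.
\item[\textbullet] Second-order efficient equations, quadratic in $u$:
$$\mathrm{tr}\bigl[B_jX^{-1}(t+2\,tX^{-1}t)X^{-1}\bigr]=0,\qquad j=1,\dots,p.$$
\end{itemize}

\section{Discussion}

The bound on the degree comes from smoothness alone. Second-order efficiency is unaffected by terms cubic in the residual, and modulo such terms every smooth equation is quadratic in $\eta$. The algebraic assumptions serve to make the whole system, including the model constraints, polynomial.

As in \cite{KW}, the model constraints keep their degree, and the result concerns the root near the true parameter. The choice among several roots in a small sample is a separate problem, which we have not addressed.

\end{document}
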